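# On the Rényi Redundancy of the Lempel–Ziv Algorithm for Memoryless Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merhav proposed two individual-sequence counterparts of the Rényi entropy: the empirical Rényi entropy of $\ell$-blocks, and the empirical cumulant generating function (CGF) of the Lempel–Ziv complexities of these blocks. We ask how far apart they are on the typical sequences of a memoryless source. When complexity is measured by the LZ78 code length, the difference is of order $1/\ln\ell$, and we determine its coefficient exactly, for every positive CGF parameter, through the entire solution of a nonlinear differential–functional equation. When it is measured by the largest number of distinct phrases, we bound the coefficient in the non-lattice case and show that it can have either sign. We also prove a full large deviations principle, at speed of order $\ell/\ln\ell$, for the pointwise redundancy of LZ78 on a memoryless source (along subsequences in the lattice case).

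**Index Terms** Lempel–Ziv algorithm, Rényi entropy, cumulant generating function, redundancy, large deviations, renewal theory.

## 1 Introduction

Campbell [1] showed that when long codewords are penalized exponentially, the Rényi entropy replaces the Shannon entropy as the limit of lossless compression. Merhav [2] carried this criterion over to the individual-sequence setting of Ziv and Lempel [3]. For a sequence cut into blocks of length $\ell$, he gave two lower bounds on the empirical CGF of the code length of a finite-state encoder. The first is governed by the empirical Rényi entropy of the blocks. The second is governed by the empirical CGF of their Lempel–Ziv complexities, and is essentially met by restarting the LZ78 algorithm in each block. Each was offered as a definition of the Rényi entropy of a sequence.

Both definitions were deliberately left at finite $\ell$, and so one would like to know by how much they differ. We study this question on the typical sequences of a memoryless source, where the first quantity equals the Rényi entropy of the source for every $\ell$. The excess of the CGF of LZ78 over this value will be called its *Rényi redundancy*.

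To first order, LZ78 is known to be optimal in the large deviations sense [4]. To second order, Louchard and Szpankowski [5] computed its mean redundancy, which is of order $1/\ln\ell$, and Savari [6] used renewal theory to bound its pointwise redundancy to the same order. Her bound already implies that the Rényi redundancy is $O(1/\ln\ell)$. Jacquet and Szpankowski proved a central limit theorem for the number of phrases [7], and later obtained moderate and large deviations estimates [8], [9]. To our knowledge, neither the coefficient of the Rényi redundancy nor a rate function for the pointwise redundancy has been identified.

The coefficient cannot be read off from the mean or from the worst case. A block has order $\ell/\ln\ell$ phrases. Packing them more tightly into the dictionary lengthens the code by a constant per phrase, and it also costs a constant per phrase in log-probability. Under an exponential criterion, the two effects compete on the same scale. We resolve this competition by finding a free energy per phrase, $\Psi(\lambda)$, whose slope at the origin gives the mean redundancy and whose slope at infinity gives, in the non-lattice case, the worst one.

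Our starting point is the differential–functional equation of [7]. The central limit theorem requires its solution near the untilted point, whereas we need it at an arbitrary tilt. The renewal estimates are in the spirit of [6], and the lower bound uses Boltzmann sampling [10] below a Tunstall tree.

Section 2 sets up the problem and treats, in two subsections, the LZ78 code length and the largest number of distinct phrases. Section 3 contains the large deviations principle, and Section 4 concludes.

## 2 Problem Formulation and Main Results

Let $\mathcal X$ be an alphabet of size $\alpha\ge2$. All distributions on $\mathcal X$ are assumed strictly positive, and are extended to words as products. Entropies and code lengths are in nats.

The incremental parsing of a block $x\in\mathcal X^\ell$ repeatedly removes the shortest nonempty prefix that is not yet a phrase. Let $c=c(x)$ be the number of complete phrases. LZ78 spends $\lceil\log_2(\alpha i)\rceil$ bits on the $i$-th phrase [3]. Summing over $i$, its code length is

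$$L(x)=\ln c!+c\,[\ln\alpha+\omega(\alpha c)]+O(\ln\ell),\tag{1}$$

where $\omega(u)=1+(\theta-2^\theta)\ln2$ and $\theta=\lceil\log_2u\rceil-\log_2u$. The rounding term $\omega$ is continuous, satisfies $\omega(2u)=\omega(u)$, and lies between $0.30$ and $0.37$.

An infinite sequence is *$P$-typical* if, for every $\ell$, the relative frequencies of its non-overlapping $\ell$-blocks converge to their probabilities under $P$. Almost every realization of the memoryless source $P$ is $P$-typical. For such a sequence and $\lambda>0$, the empirical CGF of a block function $G$ is

$$\mathcal C_\lambda^\ell(G)=\lim_{n\to\infty}\frac1{\lambda\ell}\ln\Big[\frac\ell n\sum_{t=0}^{n/\ell-1}e^{\lambda G(x_{t\ell+1}^{t\ell+\ell})}\Big]=\frac1{\lambda\ell}\ln\sum_{x\in\mathcal X^\ell}P(x)e^{\lambda G(x)}.$$

Throughout the paper, $r=1+\lambda$. The empirical Rényi entropy of [2] converges, for every $\ell$, to $H_\lambda(P)=\frac r\lambda\ln\sum_aP(a)^{1/r}$. In terms of the escort distribution $Q(a)\propto P(a)^{1/r}$,

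$$\mathcal C_\lambda^\ell(G)-H_\lambda(P)=\frac1{\lambda\ell}\ln\sum_{x\in\mathcal X^\ell}Q(x)^re^{\lambda G(x)}.\tag{2}$$

The following definitions apply to any $Q$ and any $r>0$. Let $H$ be the Shannon entropy of $Q$, and put

$$N=\frac{H\ell}{\ln\ell}.$$

Let $F$ be the power series determined recursively by

$$F'(z)=\prod_{a\in\mathcal X}F\big(Q(a)^rz\big),\qquad F(0)=1.\tag{3}$$

We shall see that $F$ is entire. For $y>0$, define

$$\Gamma(y)=\ln F(y^r),\qquad\varphi(y)=\ln\frac{F(y^r)}{F'(y^r)}.$$

Call $Q$ *lattice* if all $\ln Q(a)$ are integer multiples of some $d>0$, which is then taken maximal. In the non-lattice and the lattice cases, respectively, set

$$\mathcal Rg(t)=\frac1H\int_0^\infty\frac{g(y)}{y^2}\,dy,\qquad\mathcal Rg(t)=\frac dH\sum_{j\in\mathbb Z}\frac{g(e^{t+jd})}{e^{t+jd}}.$$

Lemma 1 will show that $\Gamma(y)/y=A_r(\ln y)+o(1)$ as $y\to\infty$, where $A_r$ is constant or $d$-periodic, and that $A_r=\mathcal R\varphi$ for $r>1$. The free energy per phrase is

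$$\Psi(\lambda,t)=\min_{u\in\mathbb R}\{e^uA_r(t+u)-r(1+u)\}.\tag{4}$$

### 2.1 The CGF of the LZ78 Code Length

**Theorem 1.** *Fix $P$ and $\lambda>0$, and let $Q$ be the escort distribution. For every $P$-typical sequence, as $\ell\to\infty$,*

$$\mathcal C_\lambda^\ell(L)=H_\lambda(P)+\frac H{\ln\ell}\Big[\ln\alpha+\omega(\alpha N)+\frac{\Psi(\lambda,\ln N)}\lambda+o(1)\Big].$$

*Moreover, $\Psi(\lambda,t)\ge-\lambda\ln(\alpha-1)$, so the coefficient is bounded away from zero. If $Q$ is non-lattice, then $\Psi$ does not depend on $t$, and*

$$\Psi(\lambda)=r\ln\Big[\frac1{rH}\int_0^\infty\ln\frac{F(y^r)}{F'(y^r)}\,\frac{dy}{y^2}\Big].$$

The first two terms in the brackets account for the last letter of each phrase and for rounding. The third describes the dictionary under the exponential tilt. The prefactor is the entropy of $Q$, rather than that of $P$, because the blocks that dominate the CGF have about $N$ phrases. Since $Q(a)^r=P(a)e^{-\lambda H_\lambda(P)}$, eq. (3) is the path-length equation of [7] at the point $e^{-\lambda H_\lambda(P)}$.

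The proof rests on three lemmas. For later use, we state them for any $Q$, with $r$ in a compact interval $R\subset(0,\infty)$. Constants $C$ depend only on $Q$ and $R$, and all estimates are uniform in $r\in R$. Put $q=\min_aQ(a)$, $\kappa=\ln(1/q)$, and

$$D(x)=\ln c(x)!+\ln Q(x).$$

A *tree* is a finite prefix-closed set of words. Its *frontier* consists of the words outside it whose proper prefixes are all inside it. A tree of $m$ words has $(\alpha-1)m+1$ frontier words, of total probability one. For $y\ge1$, each frontier word of $\{w:yQ(w)\ge1\}$ has probability at least $q/y$, and hence

$$\#\{w:yQ(w)\ge1\}\le y/q.\tag{5}$$

The $i$-th most probable word therefore has probability at most $1/(qi)$, and any $m$ distinct words satisfy

$$m!\prod_{i=1}^mQ(w_i)\le e^{\kappa m}.\tag{6}$$

In particular, $D(x)\le\kappa c(x)$. Since $Q(x)\ge q^\ell$, an $\ell$-block splits into at most $O(N)$ distinct phrases.

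We use the key renewal theorem [11, Ch. XI] in the following form. If $g$ has finitely many discontinuities and $|g(y)|=O(\min\{y^{1+\epsilon},y^{1-\epsilon}\})$ for some $\epsilon>0$, then

$$\frac1y\sum_{w\in\mathcal X^*}g(yQ(w))=\mathcal Rg(\ln y)+o(1),\qquad y\to\infty.\tag{7}$$

This is the theorem for the directly Riemann integrable function $e^{-t}g(e^t)$ and the walk that steps by $-\ln Q(a)$ with probability $Q(a)$.

A *list* of size $m\ge0$ is an ordering of a tree of $m$ words in which every nonempty word comes after its parent. Write $Q(\xi)$ and $|\xi|$ for the probability and the length of the concatenation of the list $\xi$. For $m\ge1$, concatenation is a bijection onto the strings that consist of exactly $m-1$ complete phrases. Let $W_m=\sum Q(\xi)^r$, summed over the lists of size $m$.

Removing the empty word from a list and sorting the other words by their first letter gives

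$$\frac{W_{m+1}}{m!}=\sum_{\sum_am_a=m}\ \prod_a\frac{Q(a)^{rm_a}W_{m_a}}{m_a!}.$$

Thus $F(z)=\sum_mW_mz^m/m!$. The *Boltzmann law* with parameter $y$ assigns to a list $\xi$ of size $m$ the probability

$$\frac{y^{rm}Q(\xi)^r}{m!}\,e^{-\Gamma(y)}.\tag{8}$$

Denote its mean size by $\nu(y)$.

**Lemma 1.**

*(a) $|\ln W_m+\lambda\ln m!|\le|\lambda|\kappa m$, and so $F$ is entire. For $\lambda>0$, also $(m!)^\lambda W_m\ge(\alpha-1)^{-\lambda m}$.*

*(b) For $y\ge1$, both $\Gamma(y)$ and $\nu(y)$ lie between $y/C$ and $Cy$. For all $y>0$, $|\varphi(y)|\le|\lambda|\ln(1+\alpha\nu(y))$.*

*(c) $\Gamma(y)/y=A_r(\ln y)+o(1)$, where $A_r(t)$ is Lipschitz in $(r,t)$, lies between $1/C$ and $C$, and is constant in $t$ (non-lattice case) or $d$-periodic (lattice case). For $r>1$, $A_r=\mathcal R\varphi$.*

*Proof.* (a) The numbers $Q(\xi)$ form a probability distribution on the lists of size $m$. Its support has size $\prod_{j<m}[(\alpha-1)j+1]\le(\alpha-1)^mm!$, and by (6) its atoms are at most $e^{\kappa m}/m!$. For $\lambda\ne0$, its Rényi entropy of order $r$ is $-(\ln W_m)/\lambda$, which therefore lies between $\ln m!-\kappa m$ and $\ln m!+m\ln(\alpha-1)$. Finally, $\ln(\alpha-1)\le\kappa$.

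(b) By (a), the $m$-th term of $F(y^r)$ lies between $[(y/C)^m/m!]^r$ and $2^{-m}[(Cy)^m/m!]^r\le2^{-m}e^{rCy}$. Summation gives the upper bound on $\Gamma$. A single term, with $m$ a small multiple of $y$, gives the lower bound for large $y$, and $\Gamma\ge\ln2$ covers the remaining $y\ge1$.

The function $r\nu=d\Gamma/d\ln y$ is increasing, so for $J>1$,

$$\Gamma(y)-\Gamma(y/J)\le r\nu(y)\ln J\le\Gamma(Jy).$$

A large constant $J$, together with $\nu(1)\ge1/2$, gives the bounds on $\nu$.

A list is extended by appending a frontier word. Hence $e^{-\varphi(y)}$ is the mean, under (8), of the sum of $Q(v)^r$ over the frontier. This sum lies between $1$ and $[(\alpha-1)m+1]^{-\lambda}$. The bound on $\varphi$ follows from Jensen's inequality, as $u^{-\lambda}$ is convex for $\lambda>0$ and concave for $-1<\lambda<0$.

(c) Taking logarithms in (3),

$$\Gamma(y)=\sum_a\Gamma(Q(a)y)+\varphi(y).\tag{9}$$

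For $y\ge1$, iterate until the argument falls below $1$. This gives $\Gamma(y)=\sum_wg_r(yQ(w))$, where

$$g_r(y)=\mathbf 1\{y\ge1\}\Big[\varphi(y)+\sum_{a:\,Q(a)y<1}\Gamma(Q(a)y)\Big].\tag{10}$$

By (b), eq. (7) applies, and we obtain $A_r=\mathcal Rg_r$. For $t\ge0$, the function $e^{-t}\Gamma(e^t)$ is Lipschitz in $t$ by (b). It is convex in $r$ and bounded on a neighborhood of $R$, hence also Lipschitz in $r$. This proves the regularity of $A_r$ and the uniformity of the convergence.

If $r>1$, then $\Gamma$, $\nu$ and $\varphi$ are $O(y^r)$ near zero, and $\sum_aQ(a)^r<1$. So (9) can be iterated indefinitely, which gives $\Gamma(y)=\sum_w\varphi(yQ(w))$ and $A_r=\mathcal R\varphi$. $\Box$

By part (c), the minimizers in (4) are bounded and $\Psi$ is Lipschitz. For $y=me^u$ with bounded $u$, Stirling's formula gives

$$r\ln m!+\Gamma(y)-rm\ln y=m[e^uA_r(\ln m+u)-r(1+u)]+o(m).\tag{11}$$

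Since $W_my^{rm}/m!\le e^{\Gamma(y)}$, the best choice of $u$ yields

$$(m!)^\lambda W_m\le\exp\{m\Psi(\lambda,\ln m)+o(m)\}.\tag{12}$$

So far the number of phrases has been fixed. The next two lemmas pass to a fixed block length.

**Lemma 2.** *For every $\eta>0$ there is $\gamma>0$ such that, for large $\ell$,*

$$\sum_{x\in\mathcal X^\ell:\ |c(x)-N|>\eta N}Q(x)e^{\lambda D(x)}\le e^{-\gamma\ell}.$$

*Proof.* A block with $c$ complete phrases is a list of size $c+1$ followed by one of the words of that list. Therefore

$$\sum_{x:\,c(x)=c}Q(x)^r\le(c+1)W_{c+1}.\tag{13}$$

For small $|\tau|$, put $r'=r+\tau$, $S=\sum_aQ(a)^{r/r'}$ and $Q'=Q^{r/r'}/S$. Then $Q(x)^r=S^{r'\ell}Q'(x)^{r'}$ and $r'\ln S=\tau H+O(\tau^2)$. Applying (13) and Lemma 1(a) to $(Q',r')$ gives

$$\sum_{x:\,c(x)=c}Q(x)^r(c!)^\lambda\le\exp\{\tau(H\ell-\ln c!)+C\tau^2\ell+CN\}.$$

Since $c=O(N)$, we have $H\ell-\ln c!=(N-c)\ln\ell+o(\ell)$. Give $\tau$ the sign of $c-N$. The exponent is then at most $-|\tau|\eta H\ell+C\tau^2\ell+o(\ell)$. Fix a small $|\tau|$ and sum over $c$. $\Box$

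For a matching lower bound, we must construct enough strings whose length is $\ell$ to within $o(N)$. The padding parameter $k$ in the next lemma is needed only in Section 3.

**Lemma 3.** *Fix $b\ge0$ and $\epsilon>0$. For large $\ell$, there are sets $B(r,k)\subset\mathcal X^\ell$ and a continuous function $\delta(r,k)$ on $R\times[0,bN]$ such that, uniformly,*

$$D(x)=\delta(r,k)+o(N)\ \text{ on }B(r,k),\qquad\delta(r,k)\le\kappa(N-k)+o(N),$$

*and*

$$\sum_{x\in B(r,k)}Q(x)e^{\lambda D(x)}\ge\exp\{N\Psi(\lambda,\ln N)-\epsilon N-r\kappa k\}.$$

*Proof. Step 1: the top of the dictionary.* Let $M\ge2$ be a constant, and put $\epsilon_M=(\ln M)/M$. The constants $C$ will not depend on $M$. Let $T=\{w:NQ(w)\ge M\}$, with frontier $V$. For $v\in V$ we have $qM\le NQ(v)<M$. Hence $|T|\le|V|\le N/(qM)$, and $|v|$ lies between $(\ln\ell)/C$ and $C\ln\ell$ for large $\ell$.

Put $\beta=-\ln\max_aQ(a)$, and split $T$ into the shells $Me^{j\beta}\le NQ(w)<Me^{(j+1)\beta}$, $j\ge0$. By (5), their sizes satisfy $n_j\le Ne^{-j\beta}/(qM)$. A parent lies in a higher shell than its child. Listing the shells downward, each in any order, therefore gives $\Omega=\prod_jn_j!$ lists. Since $n!\ge(n/e)^n$ and $n\ln(eN/(qn))$ increases for $n\le N/q$,

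$$\ln\frac{N^{|T|}}\Omega\le\frac N{qM}\sum_{j\ge0}e^{-j\beta}(1+\ln M+j\beta).$$

The same series bounds $\sum_{w\in T}\ln(NQ(w))$ up to a constant factor. Thus, with $C$ depending only on $Q$,

$$\Omega\ge N^{|T|}e^{-C\epsilon_MN},\qquad\sum_{w\in T}\ln(NQ(w))\le C\epsilon_MN.\tag{14}$$

*Step 2: independent subtrees.* Let $y\in[N/J,JN]$, where $J$ is chosen in Step 3, and take $M\ge J/q$. Then $1\le yQ(v)\le JM$ on $V$. Iterating (9) over $T$, and using Lemma 1(b) and (14),

$$\sum_{v\in V}\Gamma(yQ(v))=\Gamma(y)-\sum_{w\in T}\varphi(yQ(w))\ge\Gamma(y)-C\epsilon_MN.\tag{15}$$

Independently for each $v\in V$, draw a list $\xi_v$ from the Boltzmann law with parameter $yQ(v)$. Let $m_v$ be its size, and let $m=\sum_vm_v$. Prefix $v$ to every word of $\xi_v$.

Any of the $\Omega$ orderings of $T$, followed by any of the $m!/\prod_vm_v!$ interleavings of the prefixed lists, is a list. Different choices of $\xi=(\xi_v)$, of the ordering or of the interleaving give different strings. For a given $\xi$, all these strings have the same length, the same probability, and $c=|T|+m-1$ phrases. By (8), the sum of $Q(x)^r$ over them equals

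$$\Pr(\xi)\cdot\Omega\prod_{w\in T}Q(w)^r\cdot m!\,y^{-rm}\exp\Big\{\sum_{v\in V}\Gamma(yQ(v))\Big\}.$$

Suppose that $N/C\le m\le CN$. Then $\ln c!=\ln m!+|T|\ln N+O(|T|+\ln N)$. Using $NQ(w)\ge1$ on $T$, and then (14), (15) and (11), we find that these strings satisfy

$$\sum_xQ(x)^r(c!)^\lambda\ge\Pr(\xi)\exp\{m\Psi(\lambda,\ln m)-C\epsilon_MN-o(N)\}.\tag{16}$$

*Step 3: tuning the length.* The mean length of the strings is

$$\bar n=\sum_{w\in T}|w|+\sum_{v\in V}\nu(yQ(v))|v|+\sum_{v\in V}\mathbf E|\xi_v|.$$

The Boltzmann parameters lie in a compact set, $F$ is entire, and $|\xi_v|\le m_v^2$. So, for fixed $M$, all moments of $m_v$ and $|\xi_v|$ are bounded, and $\operatorname{Var}m_v$ is bounded away from zero.

The first sum is at most $C\ell/M$, the second lies between $(y\ln\ell)/C$ and $Cy\ln\ell$, and the third is $o(\ell)$. We can thus choose $J$, independently of all large $M$, so that $\bar n<\ell/2$ at $y=N/J$ and $\bar n>\ell$ at $y=JN$. Also, for large $\ell$,

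$$\frac{\partial\bar n}{\partial\ln y}=r\sum_{v\in V}\big[|v|\operatorname{Var}m_v+\operatorname{Cov}(m_v,|\xi_v|)\big]>0.$$

Hence the equation $\bar n=\ell-k-\ell^{2/3}$ defines $y$ as a continuous function of $(r,k)$. By Lemma 1(b), $\bar m=\mathbf Em$ lies between $N/C$ and $CN$.

By independence, the size $m$, the length and the log-probability all have variance $O(N\ln^2\ell)$ for fixed $M$. With probability at least $1/2$, all three are within $\ell^{2/3}$ of their means. Keep the strings that arise from these outcomes.

*Step 4: padding.* Pad each retained string to length $\ell$ by repeating a letter of probability $q$, and let $B(r,k)$ be the resulting set. The padding map is at most $(\ell+1)$-to-one. It adds $k+O(\ell^{2/3})$ letters and at most $\sqrt{2\ell}$ phrases, because the new phrases are runs of distinct lengths. Put $\bar c=|T|+\bar m$ and

$$\delta(r,k)=\bar c\ln\bar c-\bar c+\mathbf E\ln Q(\text{unpadded string})-\kappa k.$$

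This function is continuous, and on $B(r,k)$ we have $c(x)=\bar c+o(N)$ and $D(x)=\delta(r,k)+o(N)$. Summing (16) over the retained outcomes gives

$$\sum_{x\in B(r,k)}Q(x)e^{\lambda D(x)}\ge\exp\{\bar m\Psi(\lambda,\ln\bar m)-r\kappa k-C\epsilon_MN-o(N)\}.$$

The right side is at least $e^{-O(N)}$, so Lemma 2 forces $\bar c=N+o(N)$. The bound on $\delta$ now follows by applying (6) before padding. Finally, $|\bar m-N|\le N/(qM)+o(N)$ and $\Psi$ is bounded and Lipschitz, so a large $M$ completes the proof. $\Box$

*Proof of Theorem 1.* For every $\lambda>-1$,

$$\ln\sum_{x\in\mathcal X^\ell}Q(x)e^{\lambda D(x)}=N\Psi(\lambda,\ln N)+o(N).\tag{17}$$

The lower bound is Lemma 3 with $k=0$. For the upper bound, use Lemma 2 to restrict the sum to $|c-N|\le\eta N$, apply (12) and (13), and let $\eta\to0$.

By (1), the difference $L(x)+\ln Q(x)-D(x)$ is always $O(N)$, and it equals $N[\ln\alpha+\omega(\alpha N)]+o(N)$ when $c(x)/N\to1$. Lemma 2 makes the remaining blocks negligible, so (2) and (17) give the asserted expansion.

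The lower bound on $\Psi$ follows from Lemma 1(a) and (12), since $\ln m$ is dense modulo $d$. When $A_r$ is constant, the minimum in (4) is $r\ln(A_r/r)$, and $A_r=\mathcal R\varphi$ gives the integral formula. $\Box$

### 2.2 The CGF of the Largest Number of Distinct Phrases

Let $c^*(x)$ be the largest number of distinct nonempty words whose concatenation is $x$. The second converse of [2] is stated in terms of $c^*$, and the associated complexity measure is the empirical CGF of $c^*\ln c^*$. Define $K_\ell^*$ by

$$\mathcal C_\lambda^\ell(c^*\ln c^*)=H_\lambda(P)+\frac{HK_\ell^*}{\ln\ell}.$$

**Theorem 2.** *In the setting of Theorem 1, if $Q$ is non-lattice, then*

$$1+\frac{\Psi(\lambda)}\lambda-o(1)\le K_\ell^*\le1+\min\Big\{-\ln H,\ \frac r\lambda\ln\frac\pi{rH\sin(\pi/r)}\Big\}+o(1).$$

The lower bound is positive when $\alpha\le3$, by Theorem 1. The upper bound is negative when $H>e$, which is possible for $\alpha\ge16$. Thus, even on typical sequences of memoryless sources, either of the two measures of [2] can exceed the other by an amount of order $1/\ln\ell$.

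*Proof.* No proper extension of the last complete phrase of the incremental parsing is in the dictionary. Merging that phrase with the remainder of the block shows that $c^*\ge c$. Since $c\ln c=\ln c!+c+O(\ln\ell)$, the lower bound follows from (2), (17) and Lemma 2.

For the upper bound, let $W_m^*$ be the sum of $\prod_iQ(w_i)^r$ over all sequences of $m$ distinct words. Then $\sum_{x:\,c^*(x)=m}Q(x)^r\le W_m^*$, and

$$\ln\sum_m\frac{W_m^*y^{rm}}{m!}=\sum_w\ln[1+(yQ(w))^r].$$

By (7), the right side is $O(y)$ for every $Q$ and every $r>1$. Taking $y=m$ gives $(m!)^\lambda W_m^*\le e^{O(m)}$. This is the estimate used in Lemma 2, so that lemma also holds for $c^*$ when $r>1$, and only blocks with $c^*/N\to1$ matter.

For our non-lattice $Q$, the right side is $(A^*+o(1))y$, where

$$A^*=\frac1H\int_0^\infty\frac{\ln(1+y^r)}{y^2}\,dy=\frac\pi{H\sin(\pi/r)}.$$

Taking $y=rm/A^*$ gives $(m!)^\lambda W_m^*\le\exp\{mr\ln(A^*/r)+o(m)\}$, which yields the second term of the minimum.

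Next, (7) with $g(y)=\mathbf 1\{y\ge1\}$ shows that the $i$-th most probable word has probability $(1+o(1))/(Hi)$. So (6) improves to

$$m!\prod_{i=1}^mQ(w_i)\le H^{-m}e^{o(m)},\tag{18}$$

with equality for the $m$ most probable words. Writing $Q(x)^r(c^*!)^\lambda=Q(x)[Q(x)\,c^*!]^\lambda$ and applying (18) yields the first term. $\Box$

## 3 Extension to Large Deviations of the Redundancy

We now regard $Q$ as the source itself. For a block $X$ drawn from $Q$, consider the normalized pointwise redundancy

$$Y_\ell=\frac{L(X)+\ln Q(X)}N-\ln\alpha-\omega(\alpha N).$$

If $Q$ is lattice, let $\ell\to\infty$ along any sequence for which $\ln N$ converges modulo $d$ to some $t$, and write $\Psi(\lambda)=\Psi(\lambda,t)$. Otherwise, let $\ell\to\infty$ without restriction.

**Theorem 3.** *Under this convention, $Y_\ell$ satisfies the large deviations principle with speed $N$ and rate function*

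$$I(\rho)=\sup_{\lambda>-1}\{\lambda\rho-\Psi(\lambda)\}.$$

*The function $\Psi$ is differentiable at the origin, and $I$ vanishes only at $\Psi'(0)=\lim\mathbf EY_\ell$. If $Q$ is non-lattice, then $\Psi(\lambda)/\lambda\to-\ln H$ as $\lambda\to\infty$, and $I$ is finite exactly on $(-\infty,-\ln H]$.*

One convex function thus joins the mean studied in [5] to the worst case studied in [6], and assigns an exponential cost to every value between them. For uniform $Q$, the term $\ln Q(X)$ is constant, so the theorem describes the code length itself. We have not shown that $\Psi$ is differentiable everywhere, and so the Gärtner–Ellis lower bound is not available. The continuity of $\delta$ in Lemma 3 takes its place.

*Proof.* By (1) and Lemma 2 at $\lambda=0$, the difference $Y_\ell-D(X)/N$ is bounded, and its modulus exceeds any fixed positive number with probability exponentially small in $\ell$. It therefore suffices to treat $D(X)/N$. By (17), $\Psi$ is convex and $\Psi(0)=0$.

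*Differentiability.* At $r=1$ we have $F(z)=e^z$, $\varphi=0$ and $A_1=1$. By Lemma 1(a), the series for $F$ converges locally uniformly for complex $z$ and $\operatorname{Re}r>0$, so $F$ is smooth in $(r,z)$. Hence, for the functions (10), the quotient $(g_r-g_1)/\lambda$ converges uniformly on bounded sets as $\lambda\to0$. By Lemma 1(b), it is dominated by $C(1+\ln y)\mathbf 1\{y\ge1\}$. Applying $\mathcal R$,

$$A_r(t)=1+\lambda\dot A(t)+o(\lambda)$$

uniformly in $t$, where $\dot A$ is continuous as a uniform limit of continuous functions. The expression minimized in (4) becomes

$$(e^u-1-u)+\lambda[e^u\dot A(t+u)-1-u]+o(\lambda).$$

Its minimizers tend to zero, and its first term is nonnegative and vanishes at $u=0$. So $\Psi(\lambda)=\lambda[\dot A(t)-1]+o(\lambda)$.

It follows that $\Psi'(0)$ is the only zero of $I$. Jensen's inequality in (17), for small $\lambda$ of both signs, gives $\mathbf ED(X)/N\to\Psi'(0)$.

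*Upper bound.* Apply the Chernoff bound and (17) to half-lines on either side of $\Psi'(0)$. This gives the bound for closed sets.

*Lower bound.* Put $\rho_+=\lim_{\lambda\to\infty}\Psi(\lambda)/\lambda$, which is finite by (6). The function $I$ is convex and lower semicontinuous, finite below $\rho_+$ and infinite above it. It is thus enough to bound the probability of a neighborhood of each $\rho<\rho_+$.

Choose $\lambda_2>0$ and $\epsilon>0$ with $\Psi(\lambda_2)-\epsilon>\lambda_2\rho$. Apply Lemma 3 with $b=2+|\rho|/\kappa$ and $R=[r_1,r_2]$, where $r_2=1+\lambda_2$ and $0<r_1<1$. As $Q(B(r_2,0))\le1$, the lemma gives $\delta(r_2,0)>\rho N$ for large $\ell$. It also gives $\delta(r_1,bN)<\rho N$.

Move along the segments from $(r_2,0)$ to $(r_1,0)$ to $(r_1,bN)$. By continuity, $\delta(r,k)=\rho N$ at some point of this path, and $rk\le r_1bN$ all along it. At that point, $D/N=\rho+o(1)$ on $B(r,k)$, and

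$$\frac1N\ln Q(B(r,k))\ge\Psi(\lambda)-\lambda\rho-\epsilon-r_1\kappa b-o(1)\ge-I(\rho)-\epsilon-r_1\kappa b-o(1).$$

Since $b$ does not depend on $r_1$, we may let $\epsilon$ and $r_1$ tend to zero.

*The domain of $I$.* Let $Q$ be non-lattice and $\lambda>0$. By (17), (18) and Lemma 2, $\Psi(\lambda)\le-\lambda\ln H$. Conversely, take the tree $T$ of Lemma 3 with $M=2$, and let $m=|T|\sim2N/H$. It attains equality in (18), and by (14) it can be listed in at least $m!\,e^{-Cm}$ ways, where $C$ does not depend on $\lambda$. Thus

$$(m!)^\lambda W_m\ge H^{-rm}e^{-Cm-o(m)},$$

and (12) gives $\Psi(\lambda)\ge-r\ln H-C$. These two bounds, together with $\Psi(\lambda)\ge\lambda\Psi'(0)$ on $(-1,0]$, prove the last assertions. $\Box$

## 4 Summary and Conclusion

We have compared the two fixed-to-variable versions of the individual-sequence Rényi entropy on typical sequences of memoryless sources. For the LZ78 code length, the difference was determined up to $o(1/\ln\ell)$ in terms of a free energy per phrase. The Legendre transform of the same free energy is the rate function of the pointwise redundancy. For the largest number of distinct phrases, we showed that the difference can have either sign, but obtained only bounds on its coefficient. The exact value of that coefficient, and the extension to sources with memory, remain open.
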